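# The Exact Communication Exponent of One-Way Key Agreement from Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals and an eavesdropper observe an i.i.d. sequence of scalar, jointly Gaussian triples. The first terminal sends one public message, after which the terminals must agree on a secret key. Source data is unlimited, and we study the disagreement probability as a function of the message length. We determine its optimal exponent at every positive ratio of key length to message length. The exponent has three segments, of sphere-packing, straight-line and expurgated type. It is attained by binning the index of the maximum, provided that the encoder also inspects the rest of the bin, and equally by low-rate quantization with the same inspection. The converse needs only weak secrecy. It shows that any sufficiently reliable scheme essentially reveals the key to an observer with a weaker correlation, and it identifies that correlation exactly.

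## I. INTRODUCTION

Kochman and Wang [1] proposed to measure the reliability of a distributed decision per nat of communication, with no limit on the number of samples. For a test between two Gaussian correlations, they showed that quantization with binning and the index of the maximum with binning yield the same exponent. Their upper bounds meet this exponent in special cases. They also asked whether unlimited data can outperform the low-rate limit of ordinary block coding.

Both binning schemes rest on one step: the decoder recovers an index that the message describes only in part. We ask how reliably this can be done by any scheme whatsoever. For the question to be meaningful, what is recovered must not be available from the message alone. We require more generally that it be hidden from an observer who has the message and correlated data of its own. This is the problem of secret-key agreement [2], [3].

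Let $(X^k,Y^k,Z^k)$ consist of $k$ i.i.d. jointly Gaussian triples with standard marginals and
$$
\mathbb E[XY]=\rho,\qquad \mathbb E[XZ]=\zeta,\qquad 0\le\zeta<\rho<1 .
$$
Fix $\kappa>0$. The encoder, which may randomize, maps $X^k$ to a message $W$ taking at most $e^n$ values and a key $K\in\{1,\dots,M\}$, where $M=\lceil e^{n\kappa}\rceil$. The decoder computes an estimate $\hat K$ from $(W,Y^k)$, and may be assumed deterministic. The *leakage*
$$
\Lambda\triangleq\log M-H(K\mid W,Z^k)
$$
accounts for both nonuniformity of the key and the eavesdropper's knowledge of it. Write $p(\epsilon,n,k)$ for the infimum of $\Pr\{\hat K\ne K\}$ subject to $\Lambda\le\epsilon$. The communication exponent and its fixed-rate counterpart are
$$
E_c\triangleq\lim_{n\to\infty}-\frac1n\log\inf_k p(\epsilon,n,k),\qquad
E(R)\triangleq\liminf_{k\to\infty}-\frac1k\log p(\epsilon,\lfloor kR\rfloor,k). \tag{1}
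$$

The answer depends on $\kappa$ and $\zeta$ through a single number $\tau$. Put
$$
\tau\triangleq\sqrt{\frac{\kappa+\zeta^2}{\kappa+1}},\qquad g\triangleq\frac{\rho^2}{2-\rho^2}, \tag{2}
$$
and define the continuous function
$$
E^*(t)\triangleq
\begin{cases}
\dfrac{\rho^2}{2(1-\rho^2)}\cdot\dfrac{1-t}{1+t}, & 0<t\le g,\\[3mm]
\dfrac{g-t^2}{1-t^2}, & g\le t\le g/\rho,\\[3mm]
\dfrac{(\rho-t)^2}{(1-\rho^2)(1-t^2)}, & g/\rho\le t\le\rho,\\[3mm]
0,&\rho\le t<1 .
\end{cases} \tag{3}
$$

**Theorem 1:** *Let $0\le\zeta<\rho<1$, $\kappa>0$ and $\epsilon>0$. The limit defining $E_c$ exists, and*
$$
E_c=\lim_{R\downarrow0}\frac{E(R)}{R}=E^*(\tau). \tag{4}
$$
*Every smaller exponent is achievable with exponentially small leakage. No larger exponent is achievable, even if the leakage is only required to be $o(n)$.*

Watanabe and Oohama [4] found the key capacity of this source under a rate constraint; see also Liu, Cuff and Verdú [5]. It allows at most $(\rho^2-\zeta^2)/(1-\rho^2)$ key nats per message nat. Thus $\tau$ is the weakest decoder correlation that can support the ratio $\kappa$. Achievable error exponents are known for related Gaussian key-generation [6] and wiretap [7] models, and Kelly and Wagner [8] give upper and lower bounds for Gaussian source coding with side information. With unlimited binary data, Guruswami and Radhakrishnan [9] treat the opposite regime, in which agreement is exponentially unlikely. We know of no earlier determination of a key-agreement reliability function at all key rates in the presence of eavesdropper side information.

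Section II contains two lemmas on Gaussian noise. Section III proves the direct part of Theorem 1, treating quantization and the index of the maximum together. Section IV shows that an exponent above $E^*(t)$ leaves an observer of correlation $t$ with negligible uncertainty about the key. Section V deduces the converse and compares (3) with known exponents.

## II. PRELIMINARIES: GAUSSIAN VECTORS UNDER DECREASING CORRELATION

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and let $Q$ be the scalar Gaussian tail function. We write $\|\cdot\|$ for the Euclidean norm and $\|U\|_2=(\mathbb E U^2)^{1/2}$ for a random variable $U$. For $a\in[0,1]$, define
$$
G_a\triangleq aX^k+\sqrt{1-a^2}\,N, \tag{5}
$$
where $N\sim\gamma$ is independent of everything else.

*Standard facts.* We use Gaussian concentration, the Gaussian Poincaré inequality and the Sudakov–Fernique comparison [10]. We also use the bound
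$$
-\log Q(h)\le\tfrac12(h+2)^2,\qquad h\ge0, \tag{6}
$$
which follows by integrating the Gaussian density over $[h,h+1]$.

*A variational formula.* For $0<t<\rho$,
$$
(1-t^2)E^*(t)=\min_{\rho\le c\le1}\frac{g(c-t)^2}{c^2-g}. \tag{7}
$$
Indeed, the derivative in $c$ has the sign of $ct-g$. The minimizer is therefore $1$, $g/t$ or $\rho$, respectively, in the first three cases of (3).

*Entropy along the noise.* The first lemma controls how fast the law of $G_a$ can change with $a$. Here $X^k$ need not be Gaussian.

**Lemma 1:** *Let $S$ take finitely many values, and suppose that, given each value, $X^k$ has a bounded density with respect to $\gamma$. Put $\phi(a)=D(P_{G_a|S}\|\gamma\mid P_S)$.*

*1) On $[0,1]$, $\phi$ is a nonnegative, nondecreasing, convex function of $a^2$.*

*2) For $0<b<c<1$,*
$$
D(P_{SG_b}\|P_{SG_c})\le\frac{(c-b)^2}{(1-b^2)(1-c^2)}\,[\phi(1)-\phi(b)]. \tag{8}
$$

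*3) Associate with each value of $S$ a bounded $L$-Lipschitz function $h_S$. For $0<t<b<1$,*
$$
\|h_S(G_b)\|_2\le\|h_S(G_t)\|_2+L\sqrt{2\,\frac{b-t}{b+t}\,[\phi(b)-\phi(t)]}. \tag{9}
$$

The proof uses standard Ornstein–Uhlenbeck calculus [11], and part 3 adapts an argument of Otto and Villani [12]. Ornstein–Uhlenbeck trajectories were used for converses in distributed testing by Hadar et al. [13].

*Proof:* Let $f$ be the density of $X^k$ given $S$; below, $\mathbb E$ in front of an integral averages over $S$. We may assume that $f$ is bounded away from zero. Otherwise, apply the result to $(1-\eta)f+\eta$ and let $\eta\downarrow0$. The left side of (8) is lower semicontinuous, and all other terms converge by bounded convergence.

Given $S$, the density of $G_a$ is $f_a=T_af$, where
$$
T_af(x)=\int f\big(ax+\sqrt{1-a^2}\,z\big)\,\gamma(dz).
$$
For $a$ in a compact subset of $(0,1)$, the function $f_a$ is smooth with bounded spatial derivatives, which justifies the differentiations below. Gaussian integration by parts gives, for Lipschitz $u$,
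$$
\int u\,\partial_af_a\,d\gamma=\frac1a\int\langle\nabla u,\nabla f_a\rangle\,d\gamma . \tag{10}
$$
Define
$$
\psi(a)\triangleq\frac1{a^2}\,\mathbb E\int\frac{\|\nabla f_a\|^2}{f_a}\,d\gamma .
$$
For $a<a'$ we have $f_a=T_{a/a'}f_{a'}$ and $\nabla f_a=(a/a')T_{a/a'}\nabla f_{a'}$. The Cauchy–Schwarz inequality then shows that $\psi$ is nondecreasing. By (10),
$$
\phi'(a)=a\psi(a). \tag{11}
$$
Also, $\phi$ is continuous at both endpoints, since $a\mapsto f_a$ is continuous in $L^2(\gamma)$. This proves part 1.

For part 2, set
$$
\alpha=\frac{c(c-b)}{1-c^2},\qquad v(a)=(1+\alpha)a-\frac\alpha a .
$$
The function $v$ increases from $v(c)=b$ to $v(1)=1$, and satisfies $v'-v/a=2\alpha/a^2$. Let
$$
\mathcal D(a)=\mathbb E\int f_{v(a)}\log\frac{f_{v(a)}}{f_a}\,d\gamma,\qquad V=\nabla\log\frac{f_{v(a)}}{f_a}.
$$
Applying (10) to both densities and completing the square,
$$
\begin{aligned}
\mathcal D'(a)&=\mathbb E\int f_v\left[\frac{\|V\|^2}{a}+\Big(\frac{v'}v-\frac1a\Big)\langle V,\nabla\log f_v\rangle\right]d\gamma\\
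&\ge-\frac a4\Big(v'-\frac va\Big)^2\psi(v)=-\frac{\alpha^2}{a^3}\,\psi(v).
\end{aligned}
$$
As $a\uparrow1$, both densities tend to $f$ in $L^2(\gamma)$ and stay bounded above and away from zero, so $\mathcal D(a)\to0$. Hence
$$
\mathcal D(c)\le\alpha^2\int_c^1a^{-3}\psi(v(a))\,da .
$$
Both $\psi(v(a))$ and $a^3vv'=(1+\alpha)^2a^4-\alpha^2$ are nondecreasing in $a$, and the latter is positive. Chebyshev's integral inequality, for the measure $vv'\,da$, therefore yields
$$
\mathcal D(c)\le\alpha^2\,\frac{\int_c^1a^{-3}\,da}{\int_c^1vv'\,da}\int_c^1vv'\psi(v)\,da
=\frac{\alpha^2(1-c^2)}{c^2(1-b^2)}\,[\phi(1)-\phi(b)].
$$
This is (8).

For part 3, let $\mu(a)=\mathbb E[h_S(G_a)^2]$. By (10) and Cauchy–Schwarz, $\mu'\le2L\sqrt{\mu\psi}$. Thus
$$
\sqrt{\mu(b)}-\sqrt{\mu(t)}\le L\int_t^b\sqrt\psi\,da\le L\Big((b-t)\int_t^b\psi\,da\Big)^{1/2}.
$$
Since $\psi$ is nondecreasing, (11) gives $\phi(b)-\phi(t)\ge\frac{b+t}2\int_t^b\psi\,da$, and (9) follows. ∎

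*Decoding margins.* On a Gaussian channel of signal-to-noise ratio $s$, the quantity $Q^{-1}(\text{error probability})$ changes with the input at slope at most $\sqrt s$. The next lemma lowers the slope to $\sqrt{s/2}$, at the price of replacing a unique decision by a short list. Its counting step is the familiar one from the Plotkin and Elias bounds.

**Lemma 2:** *Let $\{D_j\}$ be finitely many disjoint Borel subsets of $\mathbb R^k$. Fix $r\in(0,1)$ and a positive integer $n$, and put*
$$
s=\frac{r^2}{1-r^2},\qquad e_j(x)=\Pr\{rx+\sqrt{1-r^2}\,N\notin D_j\}.
$$
*There are $\sqrt{s/2}$-Lipschitz functions $h_j:\mathbb R^k\to[0,n]$ such that, for every $z\in\mathbb R^k$,*
$$
Q(h_j(z))\le e_j(z)+Q(n)\quad\text{for all }j, \tag{12}
$$
$$
\big|\{j:h_j(z)>1\}\big|\le3n^3. \tag{13}
$$

*Proof:* Let $d_j(x)$ be $Q^{-1}(e_j(x))$ truncated to $[0,n]$, and set
$$
h_j(z)=\sup_x\Big\{d_j(x)-\sqrt{s/2}\,\|x-z\|\Big\}.
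$$
This function has the stated Lipschitz constant. It satisfies $d_j\le h_j\le n$, which gives (12).

Fix $z$. For each $j$ with $h_j(z)>1$, choose $x_j$ such that
$$
d_j(x_j)>1+\|\xi_j\|,\qquad\text{where }\xi_j=\sqrt{s/2}\,(x_j-z).
$$
In particular $\|\xi_j\|<n$. Take two such indices $i\ne j$. The channel output falls in $D_i$ with probability at least $1-Q(d_i(x_i))$ under input $x_i$, and at most $Q(d_j(x_j))$ under input $x_j$. The Neyman–Pearson lemma for two Gaussian means gives
$$
d_i(x_i)+d_j(x_j)\le\sqrt s\,\|x_i-x_j\|=\sqrt2\,\|\xi_i-\xi_j\|.
$$

Divide these indices into $n$ classes according to $\lfloor\|\xi_j\|\rfloor$. Within a class the norms differ by at most one, so
$$
\|\xi_i-\xi_j\|^2\ge\tfrac12\big(\|\xi_i\|+\|\xi_j\|\big)^2+2\ge\|\xi_i\|^2+\|\xi_j\|^2+\tfrac32 .
$$
That is, $\langle\xi_i,\xi_j\rangle\le-3/4$. A class of size $\ell\ge1$ thus satisfies
$$
0\le\Big\|\sum_j\xi_j\Big\|^2\le\ell n^2-\tfrac34\,\ell(\ell-1).
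$$
Hence $\ell\le3n^2$, which proves (13). ∎

## III. QUANTIZATION AND INDEX OF MAXIMUM WITH BINNING

Here we prove the direct part of Theorem 1. We assume $\tau<\rho$, since otherwise there is nothing to prove.

### A. One Scheme for Both Approaches

Fix $t\in(\tau,\rho)$ and let $\beta=1/(1-t^2)$. By (2),
$$
\beta(1-\zeta^2)>1+\kappa . \tag{14}
$$
Take $\lfloor e^n\rfloor-1$ bins of $\lceil e^{n\beta t^2}\rceil$ indices each. The total number of indices is $m=e^{n\beta+O(1)}$. Fix a small $\eta>0$, and assign to the indices unit vectors $u_1,\dots,u_m\in\mathbb R^k$ with
$$
|\langle u_i,u_j\rangle|\le\eta,\qquad i\ne j. \tag{15}
$$

There are two natural choices. The standard basis, with $k=m$, gives the index-of-maximum approach of Hadar and Shayevitz [14], binned as in [1], [15]. A spherical code gives quantization. Such a code exists whenever $k\ge4\eta^{-2}\log m$: draw the vectors uniformly from $\{\pm k^{-1/2}\}^k$, and apply Hoeffding's inequality and the union bound. The second choice needs only $k=O(n)$ samples. The analysis below uses nothing but (15).

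Write $\tilde X_j=\langle u_j,X^k\rangle/\sqrt{2n\beta}$, and define $\tilde Y_j$ and $\tilde Z_j$ likewise. Let $\chi:\{0,\dots,m\}\to\{1,\dots,M\}$ be a map to be chosen in Section III-C.

- **Encoder:** Find the index $J$ maximizing $\tilde X_j$, and test whether
$$
\tilde X_J\ge1-\eta\quad\text{and}\quad\tilde X_j\le t+\sqrt\eta\ \text{ for every other }j\text{ in the bin of }J. \tag{16}
$$
If so, set $J^*=J$ and send the bin index. If not, set $J^*=0$ and send a reserved message. The key is $K=\chi(J^*)$.
- **Decoder:** On the reserved message, output $\chi(0)$. Otherwise output $\chi(\hat J)$, where $\hat J$ maximizes $\tilde Y_j$ within the announced bin.

**Remark 1:** The second condition in (16) is responsible for the first segment of (3). A related inspection of the whole bin is made in [16], [17], but by the decoder and on its own observations.

For $i\ne j$, (15) shows that the covariance matrix of $(\tilde X_i,\tilde Y_i,\tilde X_j,\tilde Y_j)$ is at most $1+\eta$ times what it would be for orthogonal vectors. For a closed convex set $C\subset\mathbb R^4$, the Chernoff bound on a supporting half-space then gives
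$$
\Pr\{(\tilde X_i,\tilde Y_i,\tilde X_j,\tilde Y_j)\in C\}
\le\exp\Big\{-\frac{n\beta}{1+\eta}\min_{(x,y,x',y')\in C}[q(x,y)+q(x',y')]\Big\}, \tag{17}
$$
where
$$
q(x,y)=x^2+\frac{(y-\rho x)^2}{1-\rho^2}\ \ge\ \max(x^2,y^2).
$$

For small $\eta$, the test (16) fails with exponentially small probability. For its first condition, the Sudakov–Fernique comparison with independent variables gives $\mathbb E\tilde X_J\ge\sqrt{1-\eta}-o(1)$, and Gaussian concentration applies because $\sqrt{1-\eta}>1-\eta$. Next, there are $e^{n\beta(1+t^2)+O(1)}$ ordered pairs of indices sharing a bin. By (17), the probability that the first condition holds and the second fails is at most
$$
\exp\Big\{n\beta\Big[1+t^2-\frac{(1-\eta)^2+(t+\sqrt\eta)^2}{1+\eta}\Big]+O(1)\Big\}.
$$
The bracket equals $-2t\sqrt\eta+O(\eta)$, which is negative for small $\eta$.

### B. The Error Exponent

The reserved message never causes disagreement. An error therefore requires (16), together with either $\tilde Y_J\le t$, or $\tilde Y_j\ge\tilde Y_J\ge t$ for another $j$ in the bin. Apply (17), with a union bound over indices in the first case and over pairs sharing a bin in the second. As $\eta\downarrow0$, the resulting lower bound on the exponent tends to $\beta\min(A_1,A_2)$, where
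$$
A_1=\min_{x\ge1,\ y\le t}q(x,y)-1=\frac{(\rho-t)^2}{1-\rho^2},
$$
$$
A_2=\min_{x\ge1,\ x'\le t,\ y'\ge y\ge t}\big[q(x,y)+q(x',y')\big]-1-t^2 .
$$
The minima converge because $q$ is continuous and coercive, and the closed constraint sets decrease to those displayed.

We claim that $A_1$ and $A_2$ are both at least $(1-t^2)E^*(t)$. For $A_1$, take $c=\rho$ in (7). For $A_2$, the inequalities $q(x',y')\ge y'^2\ge y^2$ give
$$
A_2\ge\min_{y\ge t}\Big[\frac{(\rho-y)_+^2}{1-\rho^2}+y^2\Big]-t^2 . \tag{18}
$$
The bracket is convex in $y$, with unconstrained minimum $g$ at $y=g/\rho$. So the right side of (18) equals $g-t^2$ for $t\le g/\rho$, and $(\rho-t)^2/(1-\rho^2)$ for $t\ge g/\rho$. This proves the claim for $t\ge g$.

For $t\le g$ we use the constraint on $x'$. Since $y'\ge y$ and $x\ge1>x'$,
$$
(y-\rho x)^2+(y'-\rho x')^2\ge\tfrac12\big[y'-y+\rho(x-x')\big]^2\ge\tfrac12\rho^2(1-x')^2 .
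$$
Consequently
$$
A_2\ge\min_{x'\le t}\Big[x'^2+\frac{\rho^2(1-x')^2}{2(1-\rho^2)}\Big]-t^2=\frac{\rho^2(1-t)^2}{2(1-\rho^2)},
$$
because the bracket decreases for $x'\le g$. The claim follows. Whatever $\chi$ is, the scheme thus achieves any exponent below $E^*(t)$ once $\eta$ is small enough.

### C. Secrecy

Given $Z^k$, the variable $\tilde X_j$ is Gaussian with mean $\zeta\tilde Z_j$ and variance $(1-\zeta^2)/(2n\beta)$. Hence, for $j\ne0$,
$$
\Pr\{J^*=j\mid Z^k\}\le\exp\Big\{-n\beta\,\frac{(1-\eta-\zeta\tilde Z_j)_+^2}{1-\zeta^2}\Big\}. \tag{19}
$$
Each of the following holds except with exponentially small probability.

1. $J^*\ne0$, by Section III-A.
2. $\tilde Z_J\le\zeta+2\eta$. Indeed, the union bound gives $\tilde X_J\le1+\eta$, and given $X^k$ the difference $\tilde Z_J-\zeta\tilde X_J$ is centered Gaussian with variance at most $1/(2n\beta)$.
3. $P_{W|Z^k}(W|Z^k)\ge e^{-n(1+\eta)}$, since $W$ takes at most $e^n$ values.

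Since $W$ is a function of $J^*$, these three statements and (19) imply
$$
P_{J^*|WZ^k}(J^*|W,Z^k)\le\exp\{-n[\beta(1-\zeta^2)-1-O(\eta)]\}\le e^{-n\kappa'} \tag{20}
$$
for some $\kappa'>\kappa$. The last step holds for small $\eta$ by (14).

We now apply privacy amplification in its standard smooth form [18], [19]. It states that, if (20) fails with probability at most $\delta$, then for some map $\chi$ the total variation distance $d$ between $P_{KWZ^k}$ and $\mathrm{Unif}\times P_{WZ^k}$ satisfies
$$
d\le\delta+\tfrac12\sqrt{Me^{-n\kappa'}}.
$$
Thus $d$ is exponentially small. So is the leakage, because $\Lambda\le d\log M+H_{\mathrm b}(d)$, where $H_{\mathrm b}$ is the binary entropy function.

Letting $\eta\downarrow0$ and then $t\downarrow\tau$ achieves every exponent below $E^*(\tau)$. With a spherical code, each such exponent needs only $k=O(n)$ samples. Therefore we also have
$$
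\liminf_{R\downarrow0}\frac{E(R)}R\ge E^*(\tau). \tag{21}
$$

## IV. FROM RELIABILITY TO DECODING AT A WEAKER CORRELATION

The next result is the main step of the converse. It involves no secrecy requirement, and the key need not be uniform.

**Theorem 2:** *Let $0<t<\rho<1$ and $E>E^*(t)$. Consider one-way schemes, for $n$ in any infinite set, with arbitrary blocklengths, at most $e^n$ messages, $e^{O(n)}$ key values, and $\Pr\{\hat K\ne K\}\le e^{-nE}$. Then*
$$
H(K\mid W,G_t)=o(n). \tag{22}
$$

The proof splits the channel from $X^k$ to $Y^k$ into two channels in series. A change of measure handles the first, and Lemma 2 handles the second. This is in the spirit of the straight-line bound of Shannon, Gallager and Berlekamp [20], who split the block rather than the noise.

### A. Splitting the Noise

By (7), we can fix $c\in(\rho,1)$ such that
$$
\lambda\triangleq\frac{g(c-t)^2}{(c^2-g)(1-t^2)}<E . \tag{23}
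$$
The two channels have correlations $c$ and $r=\rho/c$. Put $s=r^2/(1-r^2)$, and note that $(1-c^2)+2/s=(c^2-g)/g$. With $\theta=g(c-t)/(c^2-g)$, there is therefore a point $b\in(t,c)$ satisfying
$$
c-b=\theta(1-c^2),\qquad b-t=\frac{2\theta}s .
$$
Define
$$
\lambda_1\triangleq\frac{(c-b)^2}{(1-b^2)(1-c^2)}=\frac{\theta(c-b)}{1-b^2},\qquad
\lambda_2\triangleq\frac s2\cdot\frac{b-t}{b+t}=\frac\theta{b+t}.
$$
Since $(c-b)(b+t)\le(1-b)(1+b)$, we have
$$
\lambda_1\le\lambda_2,\qquad\lambda_1(1-b^2)+\lambda_2(b^2-t^2)=\theta(c-t)=\lambda(1-t^2). \tag{24}
$$
None of these constants depends on $n$ or $k$.

### B. Short Keys

Assume first that $K$ takes $e^{o(n)}$ values. For each message $w$, apply Lemma 2 to the decoder's decision regions, obtaining functions $h_{w,j}$ and $e_{w,j}$. Let $S=(W,K)$. We show that
$$
\Pr\{h_S(G_t)\le1\}\to0 . \tag{25}
$$

Suppose instead that this probability is at least $2\delta>0$ along a subsequence. Then the event
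$$
\mathcal A=\big\{\Pr\{h_S(G_t)\le1\mid X^k,S\}\ge\delta\big\}
$$
has probability at least $\delta$. Until we reach a contradiction, all distributions, norms and expectations are conditional on $\mathcal A$. Since $\mathcal A$ is determined by $(X^k,S)$, the channels from $X^k$ to $Y^k$ and to $G_a$ are unchanged. We collect three estimates.

First, for every value $\sigma$ of $S$ and every Borel set $B$,
$$
\Pr\{S=\sigma,\ X^k\in B\mid\mathcal A\}\le\gamma(B)/\delta .
$$
The density of $X^k$ given $S=\sigma$ is thus at most $1/(\delta P_S(\sigma))$. So Lemma 1 applies, and
$$
\phi(1)\le H(S)+\log(1/\delta)\le n+o(n). \tag{26}
$$

Second, by the Poincaré inequality, the variance of $h_S(G_t)$ given $(X^k,S)$ is at most $s/2$. On $\mathcal A$, Chebyshev's inequality forces the conditional mean to be at most $1+\sqrt{s/(2\delta)}$. Hence
$$
\|h_S(G_t)\|_2=O(1), \tag{27}
$$
uniformly in $k$.

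Third, passing $G_c$ through a further channel of correlation $r$ reproduces the joint law of $(S,Y^k)$. So $\mathbb E[e_S(G_c)]$ is the error probability given $\mathcal A$, and (12) gives
$$
\mathbb E\big[Q(h_S(G_c))\big]\le\frac{e^{-nE}}\delta+Q(n)\le e^{-nE+O(1)}. \tag{28}
$$

We now combine these estimates:
$$
\begin{aligned}
nE-O(1)&\le D(P_{SG_b}\|P_{SG_c})+\mathbb E\big[-\log Q(h_S(G_b))\big]\\
&\le\lambda_1[\phi(1)-\phi(b)]+\tfrac12\big(\|h_S(G_b)\|_2+2\big)^2\\
&\le\lambda_1[\phi(1)-\phi(b)]+\lambda_2[\phi(b)-\phi(t)]+O(\sqrt n).
\end{aligned} \tag{29}
$$
The first line is the Donsker–Varadhan inequality for the function $\log Q(h_S(\cdot))$, together with (28). The second uses (8) and (6). The third uses (9) with $L=\sqrt{s/2}$, along with (26) and (27).

By part 1 of Lemma 1,
$$
\phi(b)-\phi(t)\le\frac{b^2-t^2}{1-t^2}\,[\phi(1)-\phi(t)].
$$
In view of (24), the last line of (29) is then at most $\lambda[\phi(1)-\phi(t)]+O(\sqrt n)$. By (26), this is at most $n\lambda+o(n)$, contradicting (23). This proves (25).

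Return to the unconditional law. An observer of $(W,G_t)$ can form the list $\{j:h_{W,j}(G_t)>1\}$. It has at most $3n^3$ entries by (13), and it contains $K$ with probability tending to one by (25). If $K$ takes $M'$ values, Fano's inequality for lists gives
$$
H(K\mid W,G_t)\le\log(6n^3)+o(1)\log M'. \tag{30}
$$

### C. Keys of Linear Length

Now let $K$ take $e^{O(n)}$ values, and write it in base $\lceil e^{\sqrt n}\rceil$ using $O(\sqrt n)$ digits. Each digit is itself a short key that the decoder recovers with error probability at most $e^{-nE}$. For each $n$, select the digit with the largest entropy given $(W,G_t)$. By (30), that entropy is $o(\sqrt n)$. Summing over the digits gives (22), and Theorem 2 is proved. ∎

## V. UPPER BOUND AND COMPARISON

### A. The Converse

Suppose that, for some $E>E^*(\tau)$ and infinitely many $n$, there are schemes with leakage $o(n)$ and error probability at most $e^{-nE}$. Note that $\tau>\zeta$, since $\kappa>0$. By continuity of $E^*$, we can choose $t$ with
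$$
\zeta<t<\min(\tau,\rho),\qquad E^*(t)<E .
$$
Theorem 2 gives $H(K\mid W,G_t)=o(n)$. On the other hand, $(W,K,G_\zeta)$ has the same law as $(W,K,Z^k)$, so $H(K\mid W,G_\zeta)\ge n\kappa-o(n)$.

Apply Lemma 1 with $S=(W,K)$. Here $X^k\sim\gamma$, so $\phi(a)=I(W,K;G_a)$ and $\phi(1)\le n+\log M$. Then
$$
\begin{aligned}
n\kappa-o(n)&\le I(K;G_t\mid W)-I(K;G_\zeta\mid W)\\
&\le\phi(t)-\phi(\zeta)\\
&\le\frac{t^2-\zeta^2}{1-\zeta^2}\,(n+\log M).
\end{aligned}
$$
The second line holds because $I(W;G_t)\ge I(W;G_\zeta)$, and the third by convexity in $a^2$. Dividing by $n$ and passing to the limit gives $\kappa(1-\zeta^2)\le(t^2-\zeta^2)(1+\kappa)$. This says that $t\ge\tau$, a contradiction.

The blocklengths were arbitrary, so the same argument gives $E(R)\le R\,E^*(\tau)$ for every $R>0$. Together with Section III and (21), this completes the proof of Theorem 1. ∎

**Remark 2:** The constant $E^*(t)$ in Theorem 2 cannot be lowered. To see this, apply Theorem 1 with $\zeta=t$ and $\kappa$ small.

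### B. Comparison

The three nonzero segments of (3) relate to earlier exponents as follows.

1. *High key ratios, $g/\rho\le\tau<\rho$.* The exponent coincides with the binning exponent $E_{\mathrm{SHA}}$ of [1, Eq. (7)] at $(\rho_0,\rho_1)=(\tau,\rho)$. It plays the role of a sphere-packing exponent.
2. *Intermediate ratios, $g\le\tau\le g/\rho$.* The exponent equals $1-(1-g)(1+\kappa)/(1-\zeta^2)$, a straight line in $\kappa$. The constant $g$ is the exponent found by Weiss, Kochman and Wornell [21] for their maximum-index estimator of a time delay.
3. *Low ratios, $\tau<g$.* The exponent lies strictly above the continuation of that line, as an expurgated exponent does. The line always stays below one, whereas $E_c$ grows without bound as $\rho\uparrow1$ with $\kappa$ and $\zeta$ fixed.

For example, take $\rho=0.9$ and $\zeta=0.3$. The segments meet at $\kappa\approx0.70$ and $\kappa\approx1.13$, and the exponent vanishes at $\kappa\approx3.79$. As $\kappa\downarrow0$, it tends to about $1.15$. The straight-line and sphere-packing expressions would give $0.65$ and $2.08$ there.

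In the weak-correlation limit, where $\rho\downarrow0$ and $(\kappa+\zeta^2)/\rho^2\to x\in(0,1)$, the low-ratio segment disappears. The normalized exponent $E_c/\rho^2$ tends to $\frac12-x$ for $x\le\frac14$, and to $(1-\sqrt x)^2$ otherwise. This is the exponent of orthogonal signals on the infinite-bandwidth Gaussian channel [22].

Theorem 1 concerns one-way communication and keys whose length is proportional to that of the message. It gives the slope of $E(R)$ at zero. It does not determine $E(R)$ at a fixed positive rate, nor the exponent of interactive protocols.

## REFERENCES

[1] Y. Kochman and L. Wang, "On the communication exponent of distributed testing for Gaussian correlations," in *Proc. IEEE Inf. Theory Workshop*, 2021.

[2] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

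[4] S. Watanabe and Y. Oohama, "Secret key agreement from correlated Gaussian sources by rate limited public communication," arXiv:1001.3705, 2010.

[5] J. Liu, P. Cuff, and S. Verdú, "Key capacity for product sources with application to stationary Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] T.-H. Chou, S. C. Draper, and A. M. Sayeed, "Key generation using external source excitation: Capacity, reliability, and secrecy exponent," arXiv:1110.6476, 2011.

[7] T. S. Han, H. Endo, and M. Sasaki, "Reliability and secrecy functions of the wiretap channel under cost constraint," arXiv:1307.0608, 2013.

[8] B. G. Kelly and A. B. Wagner, "Reliability in source coding with side information," arXiv:1109.0923, 2011.

[9] V. Guruswami and J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," in *Proc. Conf. Computational Complexity*, 2016.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

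[11] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[12] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Error exponents in distributed hypothesis testing of correlations," in *Proc. IEEE Int. Symp. Inf. Theory*, 2019.

[14] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100, 2019.

[16] Y. Kochman and L. Wang, "Improved random-binning exponent for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[17] L. Wang, "Chernoff-Stein-type exponent in testing between two outlier distributions," arXiv:2608.05933, 2026.

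[18] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[19] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," in *Proc. ASIACRYPT*, 2005.

[20] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inform. Control*, vol. 10, 1967.

[21] A. Weiss, Y. Kochman, and G. W. Wornell, "A joint data compression and time-delay estimation method for distributed systems via extremum encoding," arXiv:2404.09244, 2024.

[22] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
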